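\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\SNR}{{\rm SNR}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Coded Compressive Sensing of Integer Signals at the Counting Bound:\\ A Balance-and-Recover Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many noisy $p$-level measurements are needed to recover every signal in the set $\X$ of $k$-sparse vectors in $\{0,\ldots,q-1\}^n$. Here $p$ and $q$ are fixed, and a power-limited sensing matrix and a scalar quantizer are designed together for Gaussian noise of known variance. Counting gives $m\ge\log_p|\X|$. The compute-and-recover method of Lee and Hong uses $2k\log_p n$ measurements, multiplied by a noise penalty. We prove that $m\ge(1+\epsilon)\log_p|\X|$ suffices for all large $n$ and every $k$, provided that $m\cdot\SNR\ge C\ln n$ with $C=C(p,q,\epsilon)$. One matrix serves all signals, and decoding takes $O(nk\log n)$ operations. In particular, at any fixed SNR, noise has no first-order cost once $k\to\infty$, even with one-bit measurements. The SNR condition is necessary up to the value of $C$. For $k\le n^{1-\Omega(1)}$, the counting bound is asymptotically attainable if and only if $k\cdot\SNR\to\infty$. The main idea is a periodic, non-monotone quantizer that outputs a digit sum. It lets the measurements share the signal's description length evenly, wherever the support lies. The constants are large, and the result is asymptotic.
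\end{abstract}

\section{Introduction}
Compressive sensing \cite{CRT,Donoho} reconstructs a long vector with few non-zero entries from a short list of linear measurements. When each measurement passes through an analog-to-digital converter (ADC) with $p$ output levels, the list cannot be arbitrarily short. There are only $p^m$ outcomes of $m$ measurements, so distinguishing all members of a finite signal set $\X$ requires
\begin{align}
m\ge\log_p|\X|. \label{eq:count}
\end{align}
A digital compressor with access to the whole signal meets this \emph{counting bound}. A sensing system is far more restricted, since each output symbol is computed from a single noisy inner product.

Much of the work on quantized sensing concerns sign measurements of real signals \cite{BB,JLBB}. Boufounos \cite{Boufounos} showed that a periodic, non-monotone quantizer uses its bits much more efficiently, but left reconstruction algorithms open. Message passing for such quantizers is developed in \cite{KGR}, and nonlinear analog processing ahead of coarse ADCs is studied in \cite{ALAS}. For signals over a finite alphabet, coding theory supplies sensing matrices over finite fields \cite{Draper,Das}. It also supplies sparse-graph designs for unquantized noisy measurements \cite{LYPPR}.

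Lee and Hong \cite{LeeHong} brought these two directions together. Motivated by random access with a low-resolution receiver, they asked when a $k$-sparse vector in $\{0,\ldots,p-1\}^n$, $p$ prime, can be recovered exactly in Gaussian noise, if both the matrix and the $p$-level scalar quantizer may be designed. Their \emph{compute-and-recover} method combines a Reed--Solomon syndrome, a lattice code and a sawtooth quantizer. It works for all signals with one matrix, decodes in polynomial time, and succeeds when
\begin{align}
m\ge\frac{2k\log_p n}{1-H_p(Z)}, \label{eq:LH}
\end{align}
where $H_p(Z)$ is the $p$-ary entropy of the quantized noise.

For $k=o(n)$, the bound \eqref{eq:count} is about $k\log_p(n/k)$. Thus \eqref{eq:LH} loses in three places: the factor $2$, the term $\log n$ in place of $\log(n/k)$, and the denominator. A better code does not remove all three. For $p=2$, BCH codes remove the factor $2$, whereas for general $p$ this is an old problem on non-binary codes \cite{YD,Yekhanin}. When $k$ is proportional to $n$, classical bounds on minimum distance keep syndromes away from \eqref{eq:count}. Finally, the quantizer of \cite{LeeHong} incurs a noise penalty with every matrix and every decoder (Remark~3).

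The question addressed here is whether any of these losses belongs to the problem itself. We show that, for fixed alphabets, none does. At every fixed signal-to-noise ratio (SNR), and for every sparsity $k\to\infty$,
\begin{align*}
m=(1+o(1))\log_p|\X|
\end{align*}
measurements suffice. The scheme uses one matrix for all signals, one memoryless quantizer for all measurements, and a polynomial-time decoder. It needs no feedback and no external dither. We also find, up to a constant factor, the lowest SNR at which $(1+\epsilon)\log_p|\X|$ measurements suffice. To our knowledge, no earlier scheme in this noisy model attains \eqref{eq:count} with one matrix and an efficient decoder.

We call the method \emph{balance-and-recover}. The sawtooth keeps the last digit of a uniformly quantized input. Our quantizer adds up several digits instead. Because the signal is integer-valued, one measurement can then evaluate a nonlinear function of a bounded number of linear forms. We use this to cut a hashed copy of the signal into pieces at places that depend on the signal, so that almost all measurements receive the same amount of information. Decoding has three stages. The first consumes nearly all measurements and produces $O(k)$ candidate positions. The second identifies most entries on this list, using the noise itself as randomness that a worst-case signal cannot anticipate. The third removes the remaining errors with a short syndrome.

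Several ingredients come from earlier work. The hashed copy is a Bloom filter \cite{Bloom}, analyzed like a list-disjunct matrix \cite{INR}, and the gain from compressing a sparse filter is due to Mitzenmacher \cite{Mitz}. Montanari and Mossel \cite{MM} studied nonlinear sparse-graph compression of random sources. Spreading blocks along an expander goes back to Alon, Edmonds and Luby \cite{AEL}. The independence of the digit sums of different multiples of an integer is known in number theory \cite{DT}. Our second stage is related in spirit to deterministic identification \cite{CDBW}, in which the bias of a coin can check more than one bit. The third stage is the idea of \cite{LeeHong}, carried out with expander decoding \cite{SS,JXHC}.

\section{Coded Compressive Sensing Problem}
This section fixes the model and develops the components of the scheme.

\subsection{Signal Model}
Fix integers $p,q\ge2$ and write $\mathbb{Z}_q=\{0,\ldots,q-1\}$. For $1\le k\le n$, let
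\begin{align*}
\X=\{{\bf x}\in\mathbb{Z}_q^n:\|{\bf x}\|_0\le k\}.
\end{align*}
The decoder observes
\begin{align}
{\bf y}=S({\bf \Phi x}+{\bf w}),\qquad {\bf w}\sim\mathcal{N}({\bf 0},{\bf I}_m), \label{eq:model}
\end{align}
where ${\bf \Phi}\in\mathbb{R}^{m\times n}$ and the measurable map $S:\mathbb{R}\to\mathbb{Z}_p$ acts on each entry. The noise variance is known and is normalized to one. Every column of ${\bf \Phi}$ obeys the power constraint
\begin{align}
\tfrac1m\|{\boldsymbol\phi}_j\|_2^2\le\SNR. \label{eq:power}
\end{align}
For $q=p$ prime this is the model of \cite{LeeHong}, whose SNR is a fixed multiple of ours. A decoder $\mathcal{D}$ has error probability
\begin{align*}
P_e=\max_{{\bf x}\in\X}\mathbb{P}[\mathcal{D}({\bf y})\ne{\bf x}].
\end{align*}
The matrix is fixed before ${\bf x}$ is chosen, and the probability is over ${\bf w}$ alone.

Throughout, $\lambda=\ln(en/k)$ and $m_0=\log_p|\X|$. Since $|\X|\ge\max\{(n/k)^k,2^k\}$ and $k\ln(en/k)$ increases with $k$,
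\begin{align}
m_0\ln p\ \ge\ k\max\{\lambda-1,\lambda/3\},\qquad \ln(en)\le k\lambda\le n. \label{eq:basic}
\end{align}
Distances between words are Hamming distances.

\subsection{Sensing Matrix Construction}
The matrix is assembled in Section~\ref{sec:main} from the following three components.

\subsubsection{Hashing}
Fix $0<\gamma\le1/12$ and an integer $\Lambda$ with $\gamma\ln\Lambda\ge\ln(ep)$. Put
\begin{align}
D=\left\lceil\frac{(1+4\gamma)\lambda}{\ln\Lambda}\right\rceil,\qquad N=\Lambda kD. \label{eq:DN}
\end{align}
Each index $j\in[1:n]$ picks $D$ cells from $[1:N]$, independently and uniformly. Let $F_{ij}$ be the number of times that $j$ picks cell $i$. Picks are always counted with multiplicity.

\begin{lemma}\label{lem:hash}
For every $\beta_1\in(0,1)$ there is $\eta\in(0,1/\Lambda]$, depending only on $\gamma,\Lambda,\beta_1$, such that the following hold with probability at least $4/5$, simultaneously for all $\mathcal{Z}\subseteq[1:N]$.
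\begin{itemize}
\item[(i)] If $|\mathcal{Z}|\le2kD$, at most $4k/\gamma$ indices have at least $(1-\gamma)D$ picks in $\mathcal{Z}$.
\item[(ii)] If $|\mathcal{Z}|\le\eta N$, at most $\beta_1k$ indices have more than $\gamma D$ picks in $\mathcal{Z}$.
\end{itemize}
\end{lemma}

\begin{proof}
We take a union bound over $\mathcal{Z}$ and over sets of $s$ indices.

For (i), let $s=\lfloor4k/\gamma\rfloor+1$. There are at most $(e\Lambda/2)^{2kD}\le\Lambda^{3kD}$ choices of $\mathcal{Z}$. There are at most $e^{s\lambda}\le\Lambda^{(1-3\gamma)sD}$ index sets, because $(1+4\gamma)(1-3\gamma)\ge1$. One index qualifies with probability at most $2^D(2/\Lambda)^{(1-\gamma)D}\le\Lambda^{-(1-2\gamma)D}$. So (i) fails with probability at most $\Lambda^{(3k-\gamma s)D}\le1/\Lambda\le1/10$.

For (ii), let $s=\lfloor\beta_1k\rfloor+1$. There are at most $(e/\eta)^{\eta N}\le(e/\eta)^{\eta\Lambda sD/\beta_1}$ choices of $\mathcal{Z}$, and at most $(e^\lambda/\beta_1)^s\le(\Lambda/\beta_1)^{sD}$ index sets. One index qualifies with probability at most $(2\eta^\gamma)^D$. So (ii) fails with probability at most
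\begin{align*}
\left[(e/\eta)^{\eta\Lambda/\beta_1}\cdot2\eta^\gamma\Lambda/\beta_1\right]^{sD}.
\end{align*}
The bracket tends to zero with $\eta$, and we make it at most $1/10$.
\end{proof}

\subsubsection{Balanced Compression}
We next compress \emph{every} sparse word almost to the counting bound, with each output depending on boundedly many inputs. Compressing fixed blocks separately would fail, since the non-zero entries may crowd into some of the blocks.

\begin{lemma}\label{lem:balance}
Fix $p,q'\ge2$ and $\rho_0,\eta\in(0,1)$. There are constants $t,N_0$ and $\eta'>0$ with the following property. Let $N\ge N_0$ and $\rho_0N\le K\le N$ be integers, and let $V$ be the number of words in $\mathbb{Z}_{q'}^N$ of weight at most $K$. Then there is a map $E:\mathbb{Z}_{q'}^N\to\mathbb{Z}_p^M$ with $E({\bf 0})={\bf 0}$ such that:
\begin{itemize}
\item[(i)] $M\le\log_pV+\eta N$;
\item[(ii)] each output depends on at most $t$ inputs, and each input is used by at most $t$ outputs;
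\item[(iii)] if $\|{\bf v}\|_0\le K$, an $O(N)$-time decoder maps any word within distance $\eta'N$ of $E({\bf v})$ to a word within distance $\eta N$ of ${\bf v}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Costs.} Let $\rho=\min\{K/N,1-1/q'\}$. Let $\mu$ give mass $1-\rho$ to $0$ and mass $\rho/(q'-1)$ to every other symbol, and let $h$ be its entropy in base $p$. Define the cost of a symbol $a$ as $-\log_p\mu(a)$, and add costs along strings. All symbol costs lie in an interval $[c_0,c_1]$, where $0<c_0\le c_1$ depend only on $p,q',\rho_0$. No symbol is cheaper than $0$, so a word of weight at most $K$ costs at most $Nh$.

Under $\mu^{\otimes N}$, a most likely weight is at most $K$ and has probability at least $1/(N+1)$. It can be taken to be $K$ when $\rho=K/N$, and $\mu$ is uniform otherwise. In both cases each word of this weight has probability $p^{-Nh}$. Hence
\begin{align}
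Nh\le\log_pV+\log_p(N+1). \label{eq:types}
\end{align}

\emph{Encoder.} Put $\theta=\eta/4$. We shall choose a small $\xi>0$ and then a large integer $L$. Pad ${\bf v}$ with zeros and divide it into $J$ blocks of length $L$, where $J$ is a perfect square and $JL=N+O(\sqrt N)\le2N$. Let $\chi_u\le c_1L$ be the cost of block $u$. The mean $\bar\chi$ of these costs is at most $hL$.

Join the $J$ blocks to $J$ \emph{slots} by a $d_0$-regular bipartite multigraph whose second singular value is at most $\xi d_0$, where $d_0$ depends only on $\xi$. A power of the Margulis--Gabber--Galil graph provides one. That graph is $8$-regular, exists for every square $J$, and has non-trivial eigenvalues of modulus at most $5\sqrt2$ \cite[Sec.~8]{HLW}.

Cut block $u$ into $d_0$ consecutive segments. The $i$th segment consists of the symbols at which the running cost lies in $((i-1)\chi_u/d_0,\,i\chi_u/d_0]$. Each segment costs at most $\chi_u/d_0+c_1$. For $L\ge d_0$, its length is therefore at most
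\begin{align*}
L'=2c_1L/(c_0d_0).
\end{align*}
Send the $i$th segment along the $i$th edge of the block.

A slot \emph{overflows} if its $d_0$ segments cost more than $(h+2\theta)L$ in total, and it then writes a flag. Otherwise it writes the positions and contents of its segments. There are at most $(L+1)^{2d_0}$ choices of positions. Given the positions, there are at most $p^{(h+2\theta)L}$ choices of contents, because each has $\mu$-probability at least $p^{-(h+2\theta)L}$. For large $L$, a word of $\lfloor(h+3\theta)L\rfloor$ symbols can thus label all possibilities, including the flag. We label them so that ${\bf v}={\bf 0}$ gives the zero word in every slot. The map $E$ concatenates the slot words. Property (ii) is clear, and (i) follows from \eqref{eq:types} for large $N$.

\emph{Few slots overflow.} Let $\tilde\chi_z$ be the average of $\chi_u$ over the edges at slot $z$. The slot receives cost at most $\tilde\chi_z+d_0c_1$. If $L\ge d_0c_1/\theta$, an overflow forces $\tilde\chi_z>\bar\chi+\theta L$. The singular value bound gives
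\begin{align*}
\sum_z(\tilde\chi_z-\bar\chi)^2\le\xi^2\sum_u(\chi_u-\bar\chi)^2\le\xi^2c_1^2L^2J.
\end{align*}
So at most $(\xi c_1/\theta)^2J$ slots overflow.

\emph{Decoder.} Ignore every slot word that is a flag, is not a valid label, or describes a segment longer than $L'$. Starting from the zero word, copy all other segments to their stated positions. An entry can be wrong only if it lies in a true or a copied segment of an overflowing or corrupted slot. Each such slot accounts for at most $2d_0L'$ entries. The number of errors is therefore at most
\begin{align*}
\frac{4c_1}{c_0}\left(2(\xi c_1/\theta)^2+\eta'L\right)N.
\end{align*}
Choosing $\xi$, then $L$, then $\eta'$ makes this at most $\eta N$. Each slot is decoded from a table of constant size.
\end{proof}

\subsubsection{Sparse Parity Checks}
We use the standard existence theorem for lossless expanders \cite[Ch.~13]{FR}, in the following form. There is an absolute integer $c_*\ge1$ such that, for $1\le s\le n/5$, a uniformly random binary matrix with $n$ columns, $c_*sd$ rows and
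\begin{align*}
d=\lceil20\ln(2en/s)\rceil
\end{align*}
ones per column has the following property with probability at least $9/10$. Every set $\mathcal{T}$ of at most $5s$ columns meets at least $0.95\,d|\mathcal{T}|$ rows. We call such a matrix an \emph{$s$-check matrix}. Note that $\ln(en/s)\le d\le35\ln(en/s)$.

Fix an integer $\nu$ with $p^\nu\ge q$. The next lemma is the flipping argument of \cite{SS,JXHC}, with errors allowed in the syndrome.

\begin{lemma}\label{lem:flip}
Let ${\bf H}$ be an $s$-check matrix and work modulo $p^\nu$. Suppose that ${\boldsymbol\sigma}={\bf Hz}+{\bf e}$, where $\|{\bf z}\|_0\le s$ and $\|{\bf e}\|_0\le sd$. From ${\boldsymbol\sigma}$, in $O(nsd)$ operations, one can find $\hat{\bf z}$ with
\begin{align*}
\|\hat{\bf z}-{\bf z}\|_0\le7\|{\bf e}\|_0/d.
\end{align*}
If every column of ${\bf H}$ has at most $d/10$ ones in ${\rm supp}({\bf e})$, then $\hat{\bf z}={\bf z}$.
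\end{lemma}

\begin{proof}
Start from $\hat{\bf z}={\bf 0}$. As long as changing one entry of $\hat{\bf z}$ lowers $\|{\boldsymbol\sigma}-{\bf H}\hat{\bf z}\|_0$ by at least $d/2$, make that change. Since $\|{\boldsymbol\sigma}\|_0\le2sd$, there are at most $4s$ steps, each costing $O(nd)$ operations. At the end, $\mathcal{T}={\rm supp}({\bf z}-\hat{\bf z})$ has size at most $5s$. By expansion, at least $0.9\,d|\mathcal{T}|$ rows meet exactly one column of $\mathcal{T}$.

For $j\in\mathcal{T}$, let $n_j$ count those rows that meet column $j$ and lie outside ${\rm supp}({\bf e})$. Setting $\hat z_j=z_j$ would lower the weight by at least $2n_j-d$, so $n_j<3d/4$. Summing over $j$ shows that at least $0.15\,d|\mathcal{T}|$ rows meeting $\mathcal{T}$ lie in ${\rm supp}({\bf e})$. Both claims follow.
\end{proof}

\subsection{Proposed Scalar Quantizer}
The \emph{digit-sum quantizer} has a step $\Delta>0$ and positive integer parameters $Q,G,b$. Write its input uniquely as
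\begin{align*}
u=\Delta(\ell+Qc)+z,\qquad \ell\in\mathbb{Z}_Q,\quad c\in\mathbb{Z},\quad z\in[-\Delta/2,\Delta/2).
\end{align*}
Let ${\rm ds}(c)$ be the sum of the $b$ base-$G$ digits of $c\bmod G^b$, and let $\Psi$ be the standard Gaussian distribution function. Define
\begin{align}
S(u)=\big[\,{\rm ds}(c)+{\bf 1}\{\Psi(z)<\ell/Q\}\,\big]\bmod p. \label{eq:quantizer}
\end{align}
With $P=QG^b$, this map has period $\Delta P$ and at most $2P$ thresholds per period. The choice $Q=b=1$, $G=p$ gives a sawtooth as in \cite{LeeHong}.

Our sensing matrix will be ${\bf \Phi}=\Delta\cdot({\bf A}\bmod P)$ for a non-negative integer matrix ${\bf A}$. Since ${\bf x}$ is integer-valued, the reduction modulo $P$ does not change ${\bf y}$, and we describe measurements by the rows of ${\bf A}$. A measurement is \emph{disturbed} if its noise satisfies $|w|\ge\Delta/2$. This has probability at most $e^{-\Delta^2/8}$.

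\begin{lemma}\label{lem:read}
Let $R\ge1$ be an integer, $G=p^\nu R^2$ and $b=2pR$. Let ${\bf a}$ be a non-negative integer vector and $v={\bf a}^\top{\bf x}$. Undisturbed measurements behave as follows.
\begin{itemize}
\item[(a)] For every $f:\{0,\ldots,R\}\to\mathbb{Z}_p$ with $f(0)=0$, there is an integer $g_f\ge0$ such that the row $Qg_f{\bf a}^\top$ returns $f(v)$ whenever $v\le R$.
\item[(b)] The row ${\bf a}^\top$ returns ${\bf 1}\{\Psi(w)<v/Q\}$ whenever $v<Q$.
\item[(c)] The $\nu$ rows $QG^{b-1}p^{-i}{\bf a}^\top$, $0\le i<\nu$, return the base-$p$ digits of $v\bmod p^\nu$, for every $v$.
\end{itemize}
\end{lemma}

\begin{proof}
In an undisturbed measurement $z=w$, so (b) is immediate. In (a) and (c) we have $\ell=0$, and the output is ${\rm ds}(c)\bmod p$.

For (a) and $j\in[1:R]$, let $g_j\le G$ be the least multiple of $p$ that is at least $G/j$. If $v\le R$, then $g_jv<G^2$ has two digits, and the lower one is divisible by $p$. Its digit sum is therefore congruent to $f_j(v)=\lfloor g_jv/G\rfloor$. Since $g_j<G/j+p$ and $G\ge pR^2$, we have $f_j(v)=0$ for $v<j$ and $f_j(j)=1$. By this triangularity, $f$ is congruent modulo $p$ to a sum $f_{j_0}+f_{j_1}+\cdots$ of at most $pR$ terms, with repetitions allowed. Put $g_f=\sum_ig_{j_i}G^{2i}$. In $g_fv<G^b$, the products $g_{j_i}v$ occupy disjoint pairs of digits. Hence ${\rm ds}(g_fv)\equiv f(v)\pmod p$.

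For (c), only the top two digits of $G^{b-1}p^{-i}v\bmod G^b$ can be non-zero. They are $\lfloor v/p^i\rfloor\bmod G$ and $(v\bmod p^i)G/p^i$, and the second is divisible by $p$.
\end{proof}

We use (a) through \emph{packing}. Let $v_0,\ldots,v_{t-1}$ be non-negative integer linear forms in ${\bf x}$, and let $B_0^t\le R$. If every $v_i$ is less than $B_0$, the single form $\sum_iB_0^iv_i$ determines all of them. So one row can return any prescribed $\mathbb{Z}_p$-valued function of $(v_0,\ldots,v_{t-1})\in\mathbb{Z}_{B_0}^t$ that vanishes at the origin.

\section{Main Result}\label{sec:main}
We now state the sufficient condition for exact recovery, followed by its converse.

\begin{theorem}\label{th:main}
For all integers $p,q\ge2$ and every $\epsilon\in(0,1]$ there are constants $C,Q,G,b$ with the following property. Let $n\ge C$ and $1\le k\le n$, and suppose that
\begin{align}
m\ge(1+\epsilon)\log_p|\X|\qquad\text{and}\qquad m\cdot\SNR\ge C\ln n. \label{eq:main}
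\end{align}
Then there are a matrix ${\bf \Phi}\in\mathbb{R}^{m\times n}$ obeying \eqref{eq:power}, a step $\Delta$ for the quantizer \eqref{eq:quantizer}, and a decoder using at most $Cnk\ln n$ arithmetic operations, such that $P_e\le n^{-1/C}$.
\end{theorem}

\begin{theorem}\label{th:conv}
Consider any matrix obeying \eqref{eq:power}, any $p$-level scalar quantizer and any decoder with $P_e<1$. Then:
\begin{itemize}
\item[(a)] $m\ge\log_p|\X|$;
\item[(b)] $m\cdot\SNR\ge2(1-P_e)\ln n-2\ln2$;
\item[(c)] for each $\Gamma>0$ there is $\delta=\delta(p,\Gamma)>0$ such that $k\cdot\SNR\le\Gamma$ implies
\begin{align*}
m(\ln p-\delta)\ge(1-P_e)\,k\ln\lfloor n/k\rfloor-\ln2.
\end{align*}
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Fix $p$ and $q$, and let $k$ and $\SNR>0$ vary with $n\to\infty$. Let $m^*$ be the least $m$ for which some matrix obeying \eqref{eq:power}, some $p$-level scalar quantizer and some decoder achieve $P_e\le1/\ln n$. Then
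\begin{align*}
m^*=\Theta\left(\log_p|\X|+\frac{\ln n}{\SNR}\right).
\end{align*}
If the SNR is fixed and $k\to\infty$, then $m^*=(1+o(1))\log_p|\X|$. If $k\le n^{1-\alpha}$ for a fixed $\alpha>0$, then $m^*=(1+o(1))\log_p|\X|$ holds if and only if $k\cdot\SNR\to\infty$.
\end{corollary}

The next four subsections prove Theorem~\ref{th:main}. All constants depend only on $p,q,\epsilon$.

\subsection{Parameters and the Matrix}
Choose the constants in the following order.
\begin{enumerate}
\item Put $\gamma=\epsilon/12$, and fix $\Lambda$ and $\nu$ as in Section~II.
\item Choose $\beta\in(0,1/5]$ and an integer $r$ such that
\begin{align}
\max\left\{35\nu c_*\beta\ln(e/\beta),\ 70c_*/r\right\}\le\frac{\epsilon}{12\ln p}. \label{eq:betar}
\end{align}
\item Choose a large integer $B$, put $Q=B^r$, and then choose $\beta_1\in(0,\beta/2]$, such that
\begin{align}
r\left(\frac{4q}{\gamma B}+48Q^2\beta_1\right)\le\frac{\beta}{14c_*}. \label{eq:Bbeta}
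\end{align}
\item Take $\eta$ from Lemma~\ref{lem:hash}. Take $t,\eta'$ from Lemma~\ref{lem:balance} with $q'=2$, $\rho_0=1/\Lambda$ and this $\eta$. Choose an integer $B_0\ge\max\{2,2tq/\eta'\}$.
\item Choose $\lambda_0$ large in terms of all the preceding constants.
\item Take $\bar t,\bar\eta'$ from Lemma~\ref{lem:balance} with $q'=q$, $\rho_0=e^{-\lambda_0}$ and accuracy $\bar\eta=e^{-\lambda_0}\min\{\beta,\epsilon/(6\ln p)\}$.
\item Put $R=\max\{B_0^t,q^{\bar t}\}$, and take $G,b$ from Lemma~\ref{lem:read}.
\item Choose $C_1$ large in terms of all the preceding constants, and put $\Delta^2=C_1\ln(en)/\lambda\ge C_1$.
\end{enumerate}
We speak of the \emph{sparse case} if $\lambda\ge\lambda_0$, and of the \emph{dense case} otherwise. The matrix ${\bf A}$ has three parts, with $m_1$, $m_2$ and $m_3$ rows.

\emph{Part 1, sparse case.} Fix a hash matrix ${\bf F}$ satisfying Lemma~\ref{lem:hash}, and put $v_i={\bf 1}\{({\bf Fx})_i>0\}$. As ${\bf x}\ge{\bf 0}$, the support of ${\bf v}$ consists exactly of the cells picked by ${\rm supp}({\bf x})$. Let $E$ be the map of Lemma~\ref{lem:balance} with $K=kD$. We use one row for each symbol of $E({\bf v})$, obtained by packing the relevant forms $({\bf Fx})_i$ in base $B_0$. Since $V\le(e\Lambda)^{kD}$ and $\eta N\le kD$,
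\begin{align*}
m_1\le kD\log_p(ep\Lambda)\le(1+\gamma)\big((1+4\gamma)\lambda+\ln\Lambda\big)\frac{k}{\ln p}\le\left(1+\frac\epsilon2\right)m_0.
\end{align*}
The last step uses \eqref{eq:basic}, the inequality $(1+\gamma)(1+4\gamma)<1+\epsilon/2$, and $\lambda\ge\lambda_0$.

\emph{Part 1, dense case.} Here $k\ge e^{-\lambda_0}n$. Apply Lemma~\ref{lem:balance} directly to ${\bf x}$, with length $n$, weight bound $k$ and the constants of item~6. We use one row for each symbol of $E({\bf x})$, packing entries of ${\bf x}$ in base $q$. Then $m_1\le m_0+\bar\eta n\le(1+\epsilon/2)m_0$.

\emph{Part 2} is present only in the sparse case. Let ${\bf H}_2$ be a $k$-check matrix with column weight $d_2$ and $M_2=c_*kd_2$ rows. Divide its rows into groups ${\bf h}_{i,0}^\top,\ldots,{\bf h}_{i,r-1}^\top$, padding the last group with zero rows. Group $i$ contributes the single row
\begin{align*}
{\bf a}_i^\top=\sum_{l=0}^{r-1}B^l\,{\bf h}_{i,l}^\top.
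\end{align*}
By \eqref{eq:basic} and \eqref{eq:betar}, $m_2\le2M_2/r\le\epsilon m_0/4$.

\emph{Part 3} is present only if $s=\lfloor\beta k\rfloor\ge1$. Let ${\bf H}_3$ be an $s$-check matrix with column weight $d_3$. We measure each entry of ${\bf H}_3{\bf x}\bmod p^\nu$ by the $\nu$ rows of Lemma~\ref{lem:read}(c). We have $s\ln(en/s)\le\beta\ln(e/\beta)k\lambda$, so \eqref{eq:basic} and \eqref{eq:betar} give $m_3\le\epsilon m_0/4$.

Altogether there are at most $(1+\epsilon)m_0$ rows, and we add zero rows to reach $m$.

\emph{Power.} A column of ${\bf A}$ has at most $\max\{tD,\bar t\}$ non-zero entries in Part~1, at most $d_2$ in Part~2 and at most $\nu d_3$ in Part~3. The total is $O(\lambda)$, because $s\ge\beta k/2$ when Part~3 is present. Every entry of ${\bf \Phi}$ lies in $[0,\Delta P)$. Therefore
\begin{align*}
\|{\boldsymbol\phi}_j\|_2^2=O(\lambda\Delta^2)=O(\ln n),
\end{align*}
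and \eqref{eq:power} follows from \eqref{eq:main} for large $C$.

\emph{Disturbances.} Call a check of Part~3 disturbed if one of its $\nu$ measurements is disturbed. Let $\mathcal{G}$ be the event that, for the parts that are present:
\begin{itemize}
\item Part~1 has at most $\eta'N/2$ disturbed measurements, or at most $\bar\eta'n$ in the dense case;
\item Part~2 has at most $\beta_1M_2$ disturbed measurements;
\item Part~3 has at most $sd_3$ disturbed checks, and each column of ${\bf H}_3$ meets at most $d_3/10$ of them.
\end{itemize}
There are at most $n+3$ conditions. Each asks that at most $\tau M$ out of at most $M$ independent events occur, for some $M\ge\lambda$ and a constant $\tau>0$ that does not depend on $C_1$. Each event has probability at most $\nu e^{-\Delta^2/8}$. For large $C_1$, a condition therefore fails with probability at most
\begin{align*}
2^M\big(\nu e^{-\Delta^2/8}\big)^{\tau M}\le e^{-\tau M\Delta^2/16}\le n^{-3}.
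\end{align*}
Thus $\mathbb{P}[\mathcal{G}^c]\le(n+3)n^{-3}$.

The matrix is now fixed. Let ${\bf x}\in\X$ be arbitrary. The goal of Steps~1 and~2 is a vector $\tilde{\bf x}$ with
\begin{align}
\|\tilde{\bf x}-{\bf x}\|_0\le\beta k. \label{eq:approx}
\end{align}

\subsection{Step 1: Computation of a Candidate List}
Assume the condition of $\mathcal{G}$ on Part~1. In the dense case, the observed word is within distance $\bar\eta'n$ of $E({\bf x})$. Lemma~\ref{lem:balance} recovers ${\bf x}$ up to $\bar\eta n\le\beta k$ errors. This is \eqref{eq:approx}, and we go to Step~3.

In the sparse case, the entries of ${\bf Fx}$ sum to at most $qkD\le qN$. So at most $qN/B_0$ of them are $B_0$ or larger, and these affect at most $tqN/B_0\le\eta'N/2$ measurements. Every other undisturbed measurement returns its symbol of $E({\bf v})$. Lemma~\ref{lem:balance} therefore yields $\hat{\bf v}$ within distance $\eta N$ of ${\bf v}$. The decoder forms the list
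\begin{align*}
\mathcal{L}=\{j:\ j\text{ has at least }(1-\gamma)D\text{ picks in }{\rm supp}(\hat{\bf v})\}.
\end{align*}
Let ${\bf x}'$ agree with ${\bf x}$ on $\mathcal{L}$ and vanish elsewhere.

The support of $\hat{\bf v}$ has at most $kD+\eta N\le2kD$ cells. An index in ${\rm supp}({\bf x})\setminus\mathcal{L}$ has more than $\gamma D$ picks in ${\rm supp}({\bf v})\setminus{\rm supp}(\hat{\bf v})$, a set of at most $\eta N$ cells. The two parts of Lemma~\ref{lem:hash} give
\begin{align}
|\mathcal{L}|\le4k/\gamma,\qquad\|{\bf x}-{\bf x}'\|_0\le\beta_1k. \label{eq:list}
\end{align}

\subsection{Step 2: Sifting the List}
We now recover most entries of ${\bf H}_2{\bf x}'$, although Part~2 has only one measurement for every $r$ entries. Each measurement is essentially a coin whose bias encodes $r$ entries. Given the list, the vector of biases lies near a known subspace of dimension $O(k)$, so the coins can be denoised jointly.

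Condition on a value of the noise in Part~1 for which \eqref{eq:list} holds. This fixes $\mathcal{L}$ and ${\bf x}'$, and leaves the law of the noise in Part~2 unchanged. Call a row of ${\bf H}_2$ \emph{crowded} if it has at least $B/q$ ones in the columns of $\mathcal{L}$. The decoder discards every group that contains a crowded row. The number of discarded groups is at most
\begin{align}
q|\mathcal{L}|d_2/B\le4qM_2/(\gamma B). \label{eq:crowded}
\end{align}
For a retained group $i$, the integer $u_i={\bf a}_i^\top{\bf x}'$ is less than $Q$, and its base-$B$ digits are the numbers ${\bf h}_{i,l}^\top{\bf x}'$.

Let ${\bf W}$ have the rows ${\bf a}_i^\top/Q$ of the retained groups, with the columns outside $\mathcal{L}$ set to zero. Its entries are non-negative, its row sums are at most $1$, and its column sums are at most $d_2$. Its spectral norm therefore satisfies $\|{\bf W}\|^2\le d_2$.

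The variables $y_i^*={\bf 1}\{\Psi(w_i)<u_i/Q\}$ are independent and have means $({\bf Wx}')_i$. By Lemma~\ref{lem:read}(b), the observed $y_i$ equals $y_i^*$ unless the measurement is disturbed or ${\bf a}_i$ meets ${\rm supp}({\bf x}-{\bf x}')$. On $\mathcal{G}$ there are at most $\beta_1M_2+\beta_1kd_2\le2\beta_1M_2$ such exceptions. The vector $\bar{\bf y}$ of the retained values $\min\{y_i,1\}$ thus satisfies
\begin{align}
\bar{\bf y}={\bf Wx}'+{\boldsymbol\zeta}+{\bf e},\qquad{\boldsymbol\zeta}={\bf y}^*-{\bf Wx}',\qquad\|{\bf e}\|_2^2\le2\beta_1M_2. \label{eq:decomp}
\end{align}

Let ${\bf \Pi}$ be the orthogonal projection onto the range of ${\bf W}$. The unit sphere of this range has a $\frac12$-net of at most $5^{|\mathcal{L}|}$ points, and $\|{\bf \Pi}{\boldsymbol\zeta}\|_2$ is at most twice the largest inner product of ${\boldsymbol\zeta}$ with a net point. The $\zeta_i$ are independent and centered, and each ranges over an interval of length one. Hoeffding's inequality gives
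\begin{align}
\mathbb{P}\big[\|{\bf \Pi}{\boldsymbol\zeta}\|_2^2>\beta_1M_2\big]\le5^{4k/\gamma}e^{-\beta_1M_2/2}\le e^{-\beta_1k\lambda/4}\le n^{-\beta_1/4}, \label{eq:hoeffding}
\end{align}
where we used $M_2\ge k\lambda$, $\lambda\ge\lambda_0$ and \eqref{eq:basic}. Assume from now on that $\mathcal{G}$ holds and that the event in \eqref{eq:hoeffding} does not.

The decoder computes ${\bf T}\bar{\bf y}$, where
\begin{align*}
{\bf T}={\bf I}-\big({\bf I}-{\bf WW}^\top/d_2\big)^\kappa,\qquad\kappa=\lceil q^2/\beta_1\rceil.
\end{align*}
We have $\|{\bf T}\|\le1$ and ${\bf T}={\bf T\Pi}$. Since $a(1-a)^{2\kappa}\le1/\kappa$ for $a\in[0,1]$, the singular value decomposition of ${\bf W}$ gives
\begin{align*}
\|({\bf I}-{\bf T}){\bf Wx}'\|_2^2\le d_2\|{\bf x}'\|_2^2/\kappa\le d_2q^2k/\kappa\le\beta_1M_2.
\end{align*}
Together with \eqref{eq:decomp}, this yields
\begin{align*}
\|{\bf T}\bar{\bf y}-{\bf Wx}'\|_2^2\le(1+1+\sqrt2)^2\beta_1M_2\le12\beta_1M_2.
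\end{align*}
Rounding $Q({\bf T}\bar{\bf y})_i$ to the nearest integer returns $u_i$ unless the $i$th error is at least $1/(2Q)$ in absolute value. This happens for at most $48Q^2\beta_1M_2$ groups.

The decoder reads the $r$ base-$B$ digits of each rounded value modulo $Q$, and fills the discarded groups with zeros. By \eqref{eq:crowded} and \eqref{eq:Bbeta}, the result differs from ${\bf H}_2{\bf x}'$ in at most
\begin{align*}
r\left(\frac{4q}{\gamma B}+48Q^2\beta_1\right)M_2\le\frac{\beta kd_2}{14}
\end{align*}
entries. Lemma~\ref{lem:flip} now gives $\tilde{\bf x}\in\mathbb{Z}_{p^\nu}^n$ within distance $\beta k/2$ of ${\bf x}'$. With \eqref{eq:list} and $\beta_1\le\beta/2$, this proves \eqref{eq:approx}.

\subsection{Step 3: Exact Recovery via Syndrome Decoding}
By \eqref{eq:approx}, the vector ${\bf z}={\bf x}-\tilde{\bf x}\bmod p^\nu$ has weight at most $s=\lfloor\beta k\rfloor$. If $s=0$, we are done. Otherwise, the decoder subtracts ${\bf H}_3\tilde{\bf x}$ from the checks read in Part~3. It obtains ${\bf H}_3{\bf z}$ plus an error supported on the disturbed checks. On $\mathcal{G}$, this error meets both conditions of Lemma~\ref{lem:flip}. So ${\bf z}$ is found exactly, and since $p^\nu\ge q$, so is ${\bf x}$.

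For every ${\bf x}\in\X$, the failure probability is at most $(n+3)n^{-3}+n^{-\beta_1/4}$. This is at most $n^{-1/C}$ for $n\ge C$, if $C$ is large enough.

It remains to count operations. Step~1 takes $O(N+nD)=O(n\lambda)$. The matrix ${\bf W}$ has $O(k\lambda)$ non-zero entries and $\kappa$ is a constant, so ${\bf T}\bar{\bf y}$ takes $O(k\lambda)$. Each use of Lemma~\ref{lem:flip} takes $O(nk\lambda)$. This completes the proof of Theorem~\ref{th:main}.\hfill$\square$

\subsection{The Converse}
\begin{proof}[Proof of Theorem~\ref{th:conv}]
(a) Since $P_e<1$, every ${\bf x}\in\X$ is the decoder's answer to at least one of the $p^m$ observations.

(b) Let ${\bf x}$ be a uniformly random standard basis vector. The divergence of $\mathcal{N}({\boldsymbol\phi}_j,{\bf I})$ from $\mathcal{N}({\bf 0},{\bf I})$ is $\|{\boldsymbol\phi}_j\|_2^2/2$. Hence $I({\bf x};{\bf y})\le m\cdot\SNR/2$ nats, and Fano's inequality gives the claim.

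(c) Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ indices. Let ${\bf x}$ have one uniformly placed $1$ in each block, independently. By \eqref{eq:power}, the variances of the entries of ${\bf \Phi x}$ sum to at most $km\cdot\SNR\le m\Gamma$. So at least half of them are at most $2\Gamma$.

Let $u$ be such an entry and $y$ its measurement. With probability at least $3/4$, we have $|u-\mathbb{E}u|\le\sqrt{8\Gamma}$. Some output symbol $a$ occupies at least a fraction $1/p$ of the interval $[\mathbb{E}u,\mathbb{E}u+1]$. On the above event, $\omega(u)=\mathbb{P}[y=a\mid u]$ is therefore at least a constant $\omega_0(p,\Gamma)>0$.

If $\mathbb{P}[y=a]>0.6$, then $H(y)$ is bounded away from $\ln p$. Otherwise, Markov's inequality gives $\mathbb{P}[\omega(u)>0.9]\le2/3$. Then $\omega(u)\in[\omega_0,0.9]$ with probability at least $1/12$, and $H(y\mid u)$ is bounded away from zero. In both cases $I(u;y)\le\ln p-2\delta$ for some $\delta(p,\Gamma)>0$. The channel is memoryless, so $I({\bf x};{\bf y})\le m(\ln p-\delta)$. Fano's inequality finishes the proof.
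\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The order of $m^*$ follows from Theorem~\ref{th:main} with $\epsilon=1$ and from Theorem~\ref{th:conv}(a),(b).

If $\SNR\cdot k\lambda/\ln n\to\infty$, then by \eqref{eq:basic} the first condition in \eqref{eq:main} eventually implies the second, for each fixed $\epsilon$. So $m^*=(1+o(1))m_0$. This covers fixed SNR with $k\to\infty$, because $k\lambda/\ln n\ge\min\{k/2,\sqrt n/\ln n\}$. It also covers $k\le n^{1-\alpha}$ with $k\cdot\SNR\to\infty$.

Finally, suppose that $k\le n^{1-\alpha}$ and that $k\cdot\SNR$ is bounded along a subsequence. We have $\ln|\X|\le k\ln(qen/k)=(1+o(1))k\ln\lfloor n/k\rfloor$. Theorem~\ref{th:conv}(c) then keeps $m^*/m_0$ bounded away from $1$ along that subsequence.
\end{proof}

\textbf{Remark 1 (Decoding complexity)}:
For fixed $p,q,\epsilon$, the count $O(nk\log n)$ is no larger than the $O(nk\log^2n)$ reported in \cite{LeeHong}. The gap $\epsilon$ affects the constant factor, but not the exponents of $n$ and $k$.

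\textbf{Remark 2 (Universality of the measurement matrix)}:
The only random choices in the construction are ${\bf F}$, ${\bf H}_2$ and ${\bf H}_3$. One draw has all the required properties with probability at least $3/5$, and it then serves every ${\bf x}\in\X$. We do not give a deterministic construction of these matrices.

\textbf{Remark 3 (Limits of compute-and-recover)}:
Each half of the architecture of \cite{LeeHong} is an obstacle to \eqref{eq:count}. First, their sawtooth has a step determined by the power constraint. At fixed SNR, every output symbol then has probability bounded below, whatever the input. So $I({\bf x};{\bf y})\le m(\ln p-\delta)$ for some $\delta>0$, and no matrix or decoder reaches the counting bound with vanishing error.

Second, suppose that the law of ${\bf y}$ depends on ${\bf x}$ only through a syndrome of length at most $m$ over $\mathbb{F}_p$, with $q=p$. If $P_e<1/2$, the underlying code has distance greater than $2k$. For $p=2$ and $k=n/4$, the Plotkin bound forces $m\ge n-\log_2(n+1)$, even without noise. The counting bound in this case is about $0.811n$.

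\textbf{Remark 4 (The role of noise)}:
Noise is harmless because the columns have only $O(\lambda)$ non-zero entries, so the power budget allows a step $\Delta$ well above the noise level. In the sparse case, noise is also used by Step~2. A noiseless system would have to add Gaussian dither, which the decoder need not know. In the dense case, decoding succeeds whenever no measurement is disturbed. Since $\lambda_0$ may be taken arbitrarily large, this gives noiseless zero-error recovery from $(1+\epsilon)\log_p|\X|$ measurements whenever $k/n$ is bounded below and $n$ is large.

\textbf{Remark 5 (Scope)}:
The constants in Theorem~\ref{th:main} are very large, and so is the number of thresholds per period, although it does not grow with $n$ or $k$. The theorem concerns the number of $p$-ary output symbols. It makes no claim about the hardware cost of the ADC. Packing relies on exact integrality, so the non-integer case raised in \cite[Remark~3]{LeeHong} is not covered.

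\section{Numerical Example}
We first illustrate Lemma~\ref{lem:read}(a) with $p=q=2$, $\nu=1$, $R=3$ and $G=18$. Suppose that one measurement should return the nonlinear function $x_2(1-x_1)$. With $v=x_1+2x_2$, this is ${\bf 1}\{v=2\}\equiv f_2(v)+f_3(v)\pmod2$. Here $g_2=10$ and $g_3=6$, so $g_f=10+6\cdot18^2=1954$. For $v=1,2,3$, the base-$18$ digits of $1954v$ are
\begin{align*}
(0,6,0,10),\qquad(0,12,1,2),\qquad(1,0,1,12).
\end{align*}
Their sums are $16$, $15$ and $14$, so the outputs are $0$, $1$ and $0$, as required.

Table~\ref{tab} compares leading terms for $p=q=2$ at the fixed SNR for which $H_2(Z)=1/2$. This corresponds to the code rate used in the experiment of \cite{LeeHong}. The entries are evaluations of asymptotic formulas, not simulation results.

\begin{table}[h]
\centering
\caption{Leading Term of the Number of One-Bit Measurements}\label{tab}
\begin{tabular}{|l|c|c|}
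\hline\hline
Sparsity & Condition \eqref{eq:LH} & Optimum (Corollary~\ref{cor})\\
\hline
$k\to\infty$, $k=n^{o(1)}$ & $4k\log_2n$ & $k\log_2n$\\
$k=\sqrt n$ & $4k\log_2n$ & $0.5\,k\log_2n$\\
$k=n/100$ & $0.04\,n\log_2n$ & $0.081\,n$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}
For sparse signals over a fixed alphabet $\{0,\ldots,q-1\}$, noisy linear measurements followed by one designed scalar quantizer can be as economical, to first order, as an ideal digital compressor. This holds at every fixed SNR as $k\to\infty$, with one matrix for all signals and polynomial-time decoding. Three questions remain: how few thresholds per period suffice for a given $\epsilon$, whether the matrix can be made explicit, and what the optimal constant is when $k\cdot\SNR$ stays bounded.

\end{document}
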